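# Convergence of the SMC PHD Filter via an Exact Martingale Representation

Claude

*Autonomous unpublished manuscript*

**Abstract** Johansen, Singh, Doucet and Vo established $\mathbb L_p$ error bounds and a central limit theorem for the sequential Monte Carlo (SMC) approximation of the probability hypothesis density (PHD) filter. We derive both from one identity: the error is exactly an affine family of martingale sums, evaluated at a random point of a fixed box. The identity also gives a Gaussian tail bound, from which we deduce almost sure convergence for test functions with a finite fourth moment. As in the original work, the time and the finite observation sets are fixed, the likelihoods and importance ratios are bounded, the exact normalising constants are positive, the particle numbers grow proportionally and resampling is multinomial. The error bounds assume independent initial sampling. They concern bounded measurable test functions, as does the central limit theorem, which assumes its own validity at time zero.

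**AMS Subject Classification Numbers** Primary: 60F05. Secondary: 60F25; 60G42; 93E11

**Key words** central limit theorem – martingales – PHD filter – sequential Monte Carlo

## 1 Introduction

In multi-object filtering, an unknown and changing number of objects must be located from noisy measurements, some of them false. The PHD filter [13] makes this tractable by propagating an intensity measure on the state space of a single object. Its particle implementation is due to [14], and mean square error bounds appear in [6]. Johansen, Singh, Doucet and Vo [11] proved $\mathbb L_p$ bounds of every order and a central limit theorem. They use two inductions over time, of five and four lemmas, which carry first a moment bound and then a limit law through each operation of the algorithm.

Later work treats related particle systems by perturbation of a nonlinear semigroup. In [3], moment and tail bounds for mean field PHD filters follow from Lipschitz estimates on the joint evolution of the mass and the normalised measure. In [8], fluctuations of general mean field systems follow from a first order expansion whose remainder is controlled under a regularity hypothesis. Linear flows are much easier, because their error is a martingale. This is used for unnormalised Feynman-Kac flows in [7, 4], and for PHD prediction without observations in [2]. As [11] points out, the full PHD filter has no such linear flow behind it.

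The aim of this paper is to show that the linear argument can nevertheless be used, with no remainder, if one real parameter is introduced for each observation. We write the error as $S(\theta^N)$, where $S$ is affine, $S(\theta)$ is a martingale sum for each fixed $\theta$, and $\theta^N$ lies in a deterministic box. An affine function on a box is largest at a vertex, so the $\mathbb L_p$ bounds follow from Azuma's inequality. The point $\theta^N$ converges, so the central limit theorem reduces to that for a single martingale. For bounded test functions, no probabilistic estimate has to be carried through the nonlinear update.

We have not found this representation in the literature. The other ingredients are familiar. The rearrangement of a ratio in lemma 2 is standard in particle filtering and also underlies [11, Lemma 5]. The conditioning of characteristic functions in lemma 5 follows [5, 12, 11]. Keeping the normalising constants away from zero in order to treat unbounded functions, as in lemma 4, is related to a device of [10].

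## 2 Background and Problem Formulation

### 2.1 Notation and Conventions

Let $\mathcal B_b(E)$ be the space of bounded measurable real functions on a measurable space $E$, with supremum norm $\|\cdot\|$ and unit function $\mathbf 1$. We write $\mu(f)=\int f\,d\mu$ and, for a kernel $\phi$, $\phi f(x)=\int\phi(x,dy)f(y)$. The particle systems are indexed by $N\ge1$ and are defined on one probability space, with arbitrary dependence between different values of $N$.

The observation sets $Z_0,Z_1,\dots$ are fixed. Each observation is labelled with its time, so these sets are disjoint.

### 2.2 The PHD Filter

The model consists of a non-negative survival and spawning kernel $\phi_k$, a birth measure $\gamma_k$, and a probability of non-detection $\nu_k:E\to[0,1]$. Each observation $z$ has a likelihood function $\psi_z\ge0$ and a clutter intensity $\kappa_z\in[0,\infty)$. Starting from a finite measure $\alpha_0$, the updated and predicted intensities are

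$$\tilde\alpha_k=\Psi_k\alpha_k,\qquad \alpha_{k+1}=\Phi_{k+1}\tilde\alpha_k,$$

where

$$\Phi_k\mu(f)=\mu(\phi_kf)+\gamma_k(f),\qquad \Psi_k\mu(f)=\mu(\nu_kf)+\sum_{z\in Z_k}\pi_z^\mu(f), \tag{1}$$

$$\pi_z^\mu(f)=\frac{\mu(\psi_zf)}{\kappa_z+\mu(\psi_z)}. \tag{2}$$

We take $0/0=0$, so that $|\pi_z^\mu(f)|\le\|f\|$ for every finite measure $\mu$. To start from a prescribed $\tilde\alpha_0$, take $\alpha_0=\tilde\alpha_0$, $Z_0=\emptyset$ and $\nu_0=\mathbf 1$.

### 2.3 The SMC Implementation

The algorithm of [14, 11] uses Markov kernels $q_k$ and probability measures $p_k$ as proposals, with measurable importance ratios $r_k$ and $s_k$:

$$\phi_k(x,dy)=r_k(x,y)\,q_k(x,dy),\qquad \gamma_k(dy)=s_k(y)\,p_k(dy).$$

Starting from a finite measure $\alpha_0^N$, it alternates two steps. Within each step the draws are independent given the past.

1. **Update and resampling.** Put $\rho=\Psi_k\alpha_k^N$. Draw $L_k$ particles from $\rho/\rho(\mathbf 1)$ and give each the weight $\rho(\mathbf 1)/L_k$. Their weighted empirical measure is $\tilde\alpha_k^N$. If $\rho=0$, place the particles at a fixed point with weight zero.
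2. **Prediction.** Move each particle from its position $x$ to $y\sim q_{k+1}(x,\cdot)$ and multiply its weight by $r_{k+1}(x,y)$. Add $J_{k+1}$ particles $y\sim p_{k+1}$ with weights $s_{k+1}(y)/J_{k+1}$. These $M_{k+1}=L_k+J_{k+1}$ particles form $\alpha_{k+1}^N$.

The *standard initialisation* is $\alpha_0^N=\alpha_0$. The first step then draws independent, equally weighted particles from the normalised $\tilde\alpha_0$, as in [11, Section 3].

## 3 Convergence Study

Apart from elementary facts of probability, we use only the following inequality [1, 9].

**Lemma 1 (Azuma-Hoeffding)** *If $U_1,\dots,U_m$ are martingale differences with $|U_i|\le b$, then $\mathbb P(|\sum_iU_i|>t)\le2\exp(-t^2/(2mb^2))$ for all $t>0$.*

### 3.1 Conditions

The following are assumed throughout, for every $k$.

- The set $Z_k$ is finite. For $z\in Z_k$, the function $\psi_z$ is bounded and $c_z:=\kappa_z+\alpha_k(\psi_z)>0$.
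- The importance ratios satisfy $0\le r_k\le R_1$ and $0\le s_k\le R_2$ for finite constants $R_1,R_2$.
- The integers $L_k$ and $J_k$ are deterministic functions of $N$, and $L_k/N$ and $J_k/N$ stay bounded away from zero and infinity as $N$ varies.

The requirement $c_z>0$ says only that the exact recursion never divides by zero. It replaces the strict positivity imposed in [11] on the likelihoods and on one importance ratio.

### 3.2 Formulation

We number the steps consecutively, setting $\mu_{2k}=\alpha_k$ and $\mu_{2k+1}=\tilde\alpha_k$, and likewise for $\mu_j^N$. With $g_z=\psi_z/c_z$, define for $j\ge1$:

| Step | $T_j$ | $Q_jf$ | $I_j$ |
|---|---|---|---|
| $j=2k$ | $\Phi_k$ | $\phi_kf$ | $\emptyset$ |
| $j=2k+1$ | $\Psi_k$ | $(\nu_k+\sum_{z\in Z_k}g_z)f$ | $Z_k$ |

Thus $\mu_j=T_j\mu_{j-1}$, and $Q_j$ is the linear part of $T_j$ when the denominators are frozen at their exact values. For $z\in I_j$, let $\pi_z$ and $\pi_z^N$ denote (2) with $\mu=\mu_{j-1}$ and $\mu=\mu_{j-1}^N$ respectively. The total and local errors are

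$$e_j=\mu_j^N-\mu_j,\qquad \Delta_j=\mu_j^N-T_j\mu_{j-1}^N,\qquad \Delta_0=e_0.$$

Let $\mathcal F_j$ be generated by $\alpha_0^N$ and the draws of steps $1,\dots,j$. Both kinds of step are unbiased: for bounded or non-negative measurable $f$,

$$\mathbb E\big[\mu_j^N(f)\mid\mathcal F_{j-1}\big]=T_j\mu_{j-1}^N(f). \tag{3}$$

*Remark 1* Suppose that $\alpha_0^N(\mathbf 1)\le\alpha_0(\mathbf 1)+1$. The inequalities

$$\tilde\alpha_k^N(\mathbf 1)\le\alpha_k^N(\mathbf 1)+|Z_k|,\qquad \alpha_{k+1}^N(\mathbf 1)\le R_1\tilde\alpha_k^N(\mathbf 1)+R_2$$

bound each mass by a deterministic constant. So for each $n$ there is a $K$, independent of $N$, such that each of the steps $1,\dots,n$ produces at most $KN$ particles, all of weight at most $K/N$. Let $U_{j,i}(f)$ be the contribution of particle $i$ to $\mu_j^N(f)$, less its mean given $\mathcal F_{j-1}$. By (3), for $1\le j\le n$,

$$\Delta_j(f)=\sum_iU_{j,i}(f),\qquad |U_{j,i}(f)|\le 2K\|f\|/N, \tag{4}$$

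and the summands are independent and centred given $\mathcal F_{j-1}$.

### 3.3 $\mathbb L_p$ Convergence and Almost Sure Convergence

The next result contains [11, Theorem 1]. Its proof refers to three lemmas, which follow it.

**Theorem 1 ($\mathbb L_p$ Convergence)** *Assume the conditions of section 3.1 and the standard initialisation. Let $n\ge1$ and $I=I_1\cup\dots\cup I_n$. There is a finite $C_n$ such that, for all $\xi\in\mathcal B_b(E)$, $N\ge1$ and $t>0$,*

$$\mathbb P\big(\sqrt N\,|\mu_n^N(\xi)-\mu_n(\xi)|>t\|\xi\|\big)\le2^{|I|+1}e^{-t^2/C_n}. \tag{5}$$

*For every $p\ge1$ there are finite constants, independent of $N$ and $\xi$, such that*

$$\begin{aligned}
\mathbb E\big[|\alpha_k^N(\xi)-\alpha_k(\xi)|^p\big]^{1/p}&\le\bar c_{k,p}\|\xi\|/\sqrt{M_k}\qquad(k\ge1),\\
\mathbb E\big[|\tilde\alpha_k^N(\xi)-\tilde\alpha_k(\xi)|^p\big]^{1/p}&\le c_{k,p}\|\xi\|/\sqrt{L_k}\qquad(k\ge0).
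\end{aligned} \tag{6}$$

*Moreover, $\mu_n^N(\xi)\to\mu_n(\xi)$ almost surely, and hence in probability, for every measurable $\xi:E\to\mathbb R$ with $\mu_n(\xi^4)<\infty$.*

*Proof.* For (5) we may take $\|\xi\|=1$. Given $\theta\in\mathbb R^I$, define

$$f_n^\theta=\xi,\qquad f_{j-1}^\theta=Q_jf_j^\theta-\sum_{z\in I_j}\theta_zg_z,\qquad S(\theta)=\sum_{j=0}^n\Delta_j(f_j^\theta). \tag{7}$$

All of these are affine in $\theta$. Choose $A\ge1$ with $\|Q_j\mathbf 1\|+\sum_{z\in I_j}\|g_z\|\le A$ for $1\le j\le n$, and consider the box

$$\Theta=\{\theta:\ |\theta_z|\le A^{n-j}\text{ for }z\in I_j,\ 1\le j\le n\}.$$

By (7), $\|f_j^\theta\|\le A^{n-j}$ for $\theta\in\Theta$.

Lemma 2 gives $e_n(\xi)=S(\theta^N)$ for a random $\theta^N\in\Theta$. Since $|S|$ is convex,

$$|e_n(\xi)|\le\max\{|S(\theta)|:\theta\text{ a vertex of }\Theta\}. \tag{8}$$

There are $2^{|I|}$ vertices, they are deterministic, and $\Delta_0=0$. Lemma 3 and a union bound therefore give (5). Integrating (5) against $pt^{p-1}dt$ yields

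$$\mathbb E\big[|\sqrt N e_n(\xi)|^p\big]\le2^{|I|+1}C_n^{p/2}\,\Gamma(1+p/2).$$

This proves (6), because $L_k$ and $M_k$ are $O(N)$. The last assertion follows from lemma 4 and the Borel-Cantelli lemma. □

**Lemma 2 (Representation)** *Let $\|\xi\|\le1$. For any initialisation, the equations*

$$\theta_z^N=\pi_z^N\big(f_j^{\theta^N}\big),\qquad z\in I_j,\quad1\le j\le n, \tag{9}$$

*define a random point $\theta^N\in\Theta$, and $e_n(\xi)=S(\theta^N)$.*

*Proof.* The function $f_j^\theta$ involves only the coordinates in $I_{j+1},\dots,I_n$. Hence (9) is an explicit definition, read in the order $j=n,\dots,1$. Write $f_j=f_j^{\theta^N}$. If $\|f_j\|\le A^{n-j}$, then $|\theta_z^N|\le A^{n-j}$ for $z\in I_j$, and so $\|f_{j-1}\|\le A^{n-j+1}$. Thus $\theta^N\in\Theta$.

For $z\in I_j$, clearing the denominators in (2) gives

$$\begin{aligned}
\mu_{j-1}^N\big(\psi_z(f_j-\theta_z^N)\big)&=\kappa_z\theta_z^N,\\
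\mu_{j-1}\big(\psi_z(f_j-\theta_z^N)\big)&=\kappa_z\theta_z^N-c_z\big(\theta_z^N-\pi_z(f_j)\big).
\end{aligned}$$

If the denominator of $\pi_z^N$ vanishes, the first line reads $0=0$. Subtracting and dividing by $c_z$, we obtain

$$\pi_z^N(f_j)-\pi_z(f_j)=e_{j-1}\big(g_zf_j-\theta_z^Ng_z\big).$$

For $j=2k+1$, sum over $z\in I_j$ and add $e_{j-1}(\nu_kf_j)$ to get

$$T_j\mu_{j-1}^N(f_j)-\mu_j(f_j)=e_{j-1}(f_{j-1}).$$

For even $j$ the same equation is immediate from (1). Hence $e_j(f_j)-e_{j-1}(f_{j-1})=\Delta_j(f_j)$, and summing over $j$ completes the proof. □

**Lemma 3 (Sampling)** *Under the mass bound of remark 1, for $\|\xi\|\le1$ and each fixed $\theta\in\Theta$,*

$$\mathbb P\big(\sqrt N\,|S(\theta)-\Delta_0(f_0^\theta)|>t\big)\le2e^{-t^2/C_n},\qquad C_n=8nK^3A^{2n}.$$

*Proof.* The functions $f_j^\theta$ are deterministic. By remark 1, the variables $\sqrt N\,U_{j,i}(f_j^\theta)$, ordered first by $j$ and then by $i$, are martingale differences. There are at most $nKN$ of them, each bounded by $2KA^n/\sqrt N$. Apply lemma 1. □

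This settles the case of bounded test functions. The remaining lemma is needed only for unbounded ones.

**Lemma 4 (Truncation)** *In the setting of theorem 1, if $\mu_n(\xi^4)<\infty$ then $\sum_N\mathbb P(|e_n(\xi)|>2\epsilon)<\infty$ for every $\epsilon>0$.*

*Proof.* Let $B_j$ be the event that the denominator of $\pi_z^N$ is at least $c_z/2$ for all $z\in I_1\cup\dots\cup I_j$. These events decrease in $j$, and $B_j\in\mathcal F_{j-1}$. Applying (5) to the functions $\psi_z$, and recalling that $e_0=0$, we see that $\mathbb P(B_n^c)$ is summable in $N$.

Put $\beta_{2k}=\gamma_k$ and $\beta_{2k+1}=0$. For measurable $f\ge0$,

$$\mu_j(f)=\mu_{j-1}(Q_jf)+\beta_j(f),\qquad T_j\mu_{j-1}^N(f)\le2\mu_{j-1}^N(Q_jf)+\beta_j(f)\ \text{ on }B_j.$$

By (3) and induction from $\mu_0^N=\mu_0$,

$$\mathbb E\big[\mathbf 1_{B_j}\,\mu_j^N(f)\big]\le2^j\mu_j(f). \tag{10}$$

Let $\xi_N=\xi\mathbf 1_{\{|\xi|\le N^{2/5}\}}$, so that $\mu_n(|\xi-\xi_N|)\le N^{-6/5}\mu_n(\xi^4)$. Use (5) for $\xi_N$, and Markov's inequality with (10) for $\xi-\xi_N$:

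$$\mathbb P(|e_n(\xi)|>2\epsilon)\le2^{|I|+1}e^{-\epsilon^2N^{1/5}/C_n}+\mathbb P(B_n^c)+\frac{(2^n+1)\mu_n(\xi^4)}{\epsilon N^{6/5}}.$$

Each term is summable. □

As in [11], the constants depend on time. Time-uniform bounds for mean field implementations, under further assumptions, are given in [3].

## 4 Central Limit Theorem

The same representation yields [11, Theorem 2], here for both the predicted and the updated measures.

### 4.1 Formulation

Suppose now that $L_k/N\to\ell_k$ and $J_k/N\to\eta_k$; in [11], $\ell_k=1$. We allow $\alpha_0^N$ to be any random finite measure such that, for some finite quadratic form $\sigma_0^2$,

$$\sqrt N\big(\alpha_0^N(f)-\alpha_0(f)\big)\xrightarrow{d}\mathcal N(0,\sigma_0^2(f))\qquad\text{for all }f\in\mathcal B_b(E). \tag{11}$$

This holds for the standard initialisation, with $\sigma_0^2=0$. By the classical central limit theorem, it also holds for independent sampling and for importance sampling with square integrable weights.

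Put $\phi_k'(x,dy)=r_k(x,y)\phi_k(x,dy)$, and define

$$D_jf=Q_jf-\sum_{z\in I_j}\pi_z(f)g_z,$$

$$V_{2k+1}(f)=\frac{\tilde\alpha_k(\mathbf 1)\tilde\alpha_k(f^2)-\tilde\alpha_k(f)^2}{\ell_k}, \tag{12}$$

$$V_{2k}(f)=\frac{\tilde\alpha_{k-1}(\mathbf 1)\,\tilde\alpha_{k-1}\big(\phi_k'(f^2)-(\phi_kf)^2\big)}{\ell_{k-1}}+\frac{\gamma_k(s_kf^2)-\gamma_k(f)^2}{\eta_k}. \tag{13}$$

For $j\ge1$, $D_j$ is a linear operator on $\mathcal B_b(E)$ and $V_j$ is a finite quadratic form.

### 4.2 Variance Recursion

**Theorem 2 (Central Limit Theorem)** *Under the conditions of sections 3.1 and 4.1, for every $n\ge0$ and $\xi\in\mathcal B_b(E)$,*

$$\sqrt N\big(\mu_n^N(\xi)-\mu_n(\xi)\big)\xrightarrow{d}\mathcal N(0,\tau_n(\xi)),$$

*where the variance is finite and satisfies*

$$\tau_0=\sigma_0^2,\qquad\tau_n(\xi)=\tau_{n-1}(D_n\xi)+V_n(\xi). \tag{14}$$

*For bounded measurable $\xi:E\to\mathbb R^d$ the limit is $\mathcal N(0,\Sigma)$, where $u^T\Sigma u=\tau_n(u^T\xi)$.*

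*Proof.* As $\tau_n$ is a quadratic form, the Cramér-Wold device reduces the claim to scalar $\xi$. We may take $\|\xi\|\le1$ and $n\ge1$. Replace $\alpha_0^N$ by $\alpha_0$ on the event $\{\alpha_0^N(\mathbf 1)>\alpha_0(\mathbf 1)+1\}$. By (11) the probability of this event tends to zero, so no limit law is affected, and remark 1 now applies.

By lemma 3 and (11), $\sqrt NS(\theta)$ is bounded in probability at each vertex of $\Theta$. Taking differences between adjacent vertices, so is the gradient of the affine function $\sqrt NS$. Also, (8) shows that $e_n(\xi)\to0$ in probability. Since $n$ and $\xi$ are arbitrary and $c_z>0$, we have

$$\mu_j^N(f)\xrightarrow{p}\mu_j(f),\qquad\pi_z^N(f)\xrightarrow{p}\pi_z(f)\qquad\text{for all }j,\ z\text{ and }f\in\mathcal B_b(E). \tag{15}$$

Define the deterministic point $\theta^*$ by (9) with $\pi_z$ in place of $\pi_z^N$, so that $f_j^{\theta^*}=D_{j+1}\cdots D_n\xi$. For $z\in I_j$,

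$$|\theta_z^N-\theta_z^*|\le\big\|f_j^{\theta^N}-f_j^{\theta^*}\big\|+\big|(\pi_z^N-\pi_z)(f_j^{\theta^*})\big|.$$

The first term involves only the coordinates in $I_{j+1},\dots,I_n$. Taking $j=n,\dots,1$ in turn, (15) gives $\theta^N\to\theta^*$ in probability. Consequently

$$\sqrt Ne_n(\xi)-\sqrt NS(\theta^*)=\sqrt N\big(S(\theta^N)-S(\theta^*)\big)\xrightarrow{p}0.$$

By lemma 5, $\sqrt NS(\theta^*)$ is asymptotically normal with mean zero and variance

$$\sigma_0^2(D_1\cdots D_n\xi)+\sum_{j=1}^nV_j(D_{j+1}\cdots D_n\xi),$$

which is the solution of (14). □

**Lemma 5 (Local Errors)** *Assume the conditions of theorem 2, the mass bound of remark 1, and (15). For fixed $f_0,\dots,f_n\in\mathcal B_b(E)$,*

$$W_n:=\sqrt N\sum_{j=0}^n\Delta_j(f_j)\xrightarrow{d}\mathcal N\Big(0,\ \sigma_0^2(f_0)+\sum_{j=1}^nV_j(f_j)\Big).$$

*Proof.* For $j\ge1$, let $V_j^N$ be the variance of $\sqrt N\Delta_j(f_j)$ given $\mathcal F_{j-1}$. Adding the variances of the independent draws gives (12) with $\Psi_k\alpha_k^N$ in place of $\tilde\alpha_k$, or (13) with $\tilde\alpha_{k-1}^N$ in place of $\tilde\alpha_{k-1}$. In both, the limits $\ell$ and $\eta$ are replaced by the ratios $L/N$ and $J/N$. By (1) and (15), $V_j^N\to V_j(f_j)$ in probability.

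Fix $t\in\mathbb R$ and let $U$ be a summand of $\Delta_j(f_j)$ in (4), with conditional variance $v$. The quantities $\mathbb E[e^{\mathrm it\sqrt NU}\mid\mathcal F_{j-1}]$ and $e^{-t^2Nv/2}$ have modulus at most one. By Taylor's theorem both equal $1-t^2Nv/2+O(N^{-3/2})$, with a deterministic constant. Multiply over the $O(N)$ particles, using $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$ on the unit disc:

$$\chi_j:=\mathbb E\big[e^{\mathrm it\sqrt N\Delta_j(f_j)}\mid\mathcal F_{j-1}\big]=e^{-t^2V_j^N/2}+O(N^{-1/2}).$$

As $W_{j-1}$ is $\mathcal F_{j-1}$-measurable, bounded convergence gives

$$\big|\mathbb Ee^{\mathrm itW_j}-e^{-t^2V_j(f_j)/2}\,\mathbb Ee^{\mathrm itW_{j-1}}\big|\le\mathbb E\big|\chi_j-e^{-t^2V_j(f_j)/2}\big|\to0.$$

The law of $W_0$ converges by (11), and Lévy's continuity theorem completes the proof. □

To recover the variance recursion of [11], take every $\ell_k=1$ and write $\sigma_k^2=\tau_{2k}$. Two applications of (14) give

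$$\begin{aligned}
\sigma_k^2(\xi)={}&\sigma_{k-1}^2(D_{2k-1}\phi_k\xi)\\
&+\Big[\tilde\alpha_{k-1}(\mathbf 1)\,\tilde\alpha_{k-1}\big(\phi_k'(\xi^2)\big)-\tilde\alpha_{k-1}(\phi_k\xi)^2\Big]+\frac{\gamma_k(s_k\xi^2)-\gamma_k(\xi)^2}{\eta_k}.
\end{aligned}$$

The three terms are those denoted there by $\ddot V_k(\xi)$, $\hat V_k(\xi)$ and $\mathring V_k(\xi)$.

*Remark 2* The central limit theorem of [11] is worded for continuous test functions. Its initialisation by independent sampling gives (11), and its induction uses functions such as $\nu_{k-1}\phi_k\xi$, which need not be continuous. If $\nu_k$ and $\psi_z$ are continuous, and $\phi_k$ and $\phi_k'$ preserve bounded continuous functions, the proof above also applies with both (11) and the conclusion restricted to continuous functions.

For general models and initialisations, (11) cannot be weakened in this way. Let $\alpha_0$ be uniform on $[0,1]$. Let $\alpha_0^N$ spread mass $1-N^{-1/2}$ evenly over $N$ independent uniform points, and mass $N^{-1/2}$ evenly over $\{1/N,2/N,\dots,1\}$. Then (11) holds for continuous $f$. Take $Z_0=\emptyset$, $\nu_0=\mathbf 1$, $L_0=N$, $\gamma_1=0$, $q_1(x,\cdot)=\alpha_0$ and $r_1(x,y)=1+\mathbf 1_{\mathbb Q}(x)$. The number of rational particles after resampling is binomial with parameters $N$ and $N^{-1/2}$, so $\sqrt N(\alpha_1^N(\mathbf 1)-\alpha_1(\mathbf 1))\to1$ in probability.
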